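# Limits of the Equivalence between Nonlinear Least Squares and Least Trimmed Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** I consider identified nonlinear regression models with a compact parameter space, an i.i.d. design and symmetric, strictly unimodal errors of finite variance. The regression function has to be differentiable only at the true parameter, with a square-integrable bound on its difference quotients and a Taylor remainder of quadratic order in mean. I give a condition on this remainder that is necessary and sufficient for least trimmed squares to have its usual normal limit. The condition does not involve the trimming fraction, so least squares and least trimmed squares have their usual limits together or not at all. No such equivalence holds for √n consistency, whose transfer is governed by the mean absolute value of the influence function. The quadratic order is sharp: under any bound of larger order, there is a bounded smooth model with Gaussian errors in which least squares is efficient and every least trimmed squares estimator converges arbitrarily slowly.

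## 1 Introduction

The least trimmed squares estimator of Rousseeuw (1985) fits a regression by minimizing the sum of a given fraction λ of the smallest squared residuals. Čížek (2001) carried it over to the model

$$y_i=h(x_i,\beta^0)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

and studied the consistency and asymptotic normality of the resulting *nonlinear least trimmed squares* estimator (NLTS). His regression functions are twice differentiable, and their first two derivatives are of orders $n^{1/4}$ and $n^{1/2}$ over the sample. Following Víšek (1999), he also gave an informal reason to expect much more (his Section 3.4). NLTS is nonlinear least squares (NLS) applied to a subsample, so the two estimators should be consistent and asymptotically normal together. The subsample depends on the errors, however, so this is not a proof, and his theorems do not use it.

Later results on NLTS allow dependent data and more general losses (Čížek 2006, 2008), but they also give sufficient conditions and assume smoothness on a neighborhood of $\beta^0$. The same one-sidedness is found in the theory of NLS, where the weakest conditions for normality control an empirical process of Taylor remainders (Pollard 1985; Pollard and Radchenko 2006). Necessary conditions are known for the consistency of least squares (Wu 1981; van de Geer and Wegkamp 1996), and its error under a convex constraint has been characterized by Chatterjee (2014). I know of no condition on a nonlinear regression function that has been shown to be necessary and sufficient for the normal limit of either estimator.

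The goal of this paper is to find out how far the smoothness assumptions can be weakened and how much of the proposed equivalence is true. I work with an i.i.d. design, symmetric strictly unimodal errors of finite variance, and an identified model on a compact parameter space. The function $h$ is continuous in β and differentiable at $\beta^0$, with square-integrably dominated difference quotients there. Let $\bar R_\delta(x)$ be its largest first-order Taylor remainder within distance δ of $\beta^0$. There are three results.

1. If $\mathsf E\bar R_\delta=O(\delta^2)$, then NLTS has its usual normal limit if and only if a Rademacher average of the remainder tends to zero. The same condition decides the matter for NLS (Theorem 1).
2. Under the same bound, √n consistency passes from one trimming fraction to another if the mean absolute value of the influence function decreases. If that value increases, the second estimator can converge arbitrarily slowly (Theorem 2).
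3. If the bound is relaxed to $\delta^2\ell(\delta)$, with $\ell\to\infty$ however slowly, the first result fails. There is a bounded $C^\infty$ model with Gaussian errors in which NLS is efficient and NLTS converges arbitrarily slowly for every $\lambda<1$ (Theorem 3).

The sufficiency in Theorem 1 follows Pollard's (1985) pattern; the new part is the necessity. Its proof borrows the duality argument of optimal transport (Knott and Smith 1984; Brenier 1991). The multiplier inequality below is a variant of those of Giné and Zinn (1984) and Han and Wellner (2019). The examples use two familiar devices: classes that shatter the sample (Talagrand 1987), and parametrizations that lead an estimator astray (Ferguson 1982).

Section 2 defines the estimators. Section 3 states the assumptions and proves the theorems, and the proofs of the lemmas are collected in Appendix A.

## 2 Definition of the estimators

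### 2.1 Nonlinear least trimmed squares

Let $\lambda\in(\frac12,1]$ and $h_n=[\lambda n]$. Let $r^2_{[1]}(\beta)\le\dots\le r^2_{[n]}(\beta)$ be the ordered squares of the residuals $y_i-h(x_i,\beta)$. By $\hat\beta_n^\lambda$ I denote any measurable minimizer of $\sum_{i\le h_n}r^2_{[i]}(\beta)$ over $B\subset\mathbb R^p$. Thus $\hat\beta_n^1$ is NLS.

Let $f$ be the error density. For $\lambda<1$, define $q$ by $P(|\varepsilon_i|\le q)=\lambda$ and put $C_\lambda=\lambda-2qf(q)$. For $\lambda=1$, put $q=\infty$ and $C_1=1$. With $\psi_s(r)=rI(|r|\le s)$, the error part of the influence function and its mean absolute value are

$$\zeta_i=\zeta_i^\lambda=\psi_q(\varepsilon_i)/C_\lambda,\qquad \mu_\lambda=\mathsf E|\zeta_i^\lambda| .$$

### 2.2 Notation

Let $d(x)$ be the gradient of $h(x,\cdot)$ at $\beta^0$, $d_i=d(x_i)$ and $Q=\mathsf E\,d_id_i^T$. Write

$$\Delta_i(u)=h(x_i,\beta^0+u)-h(x_i,\beta^0)=d_i^Tu+R(x_i,u),\qquad \bar R_\delta(x)=\sup_{\|u\|\le\delta}|R(x,u)| .$$

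For independent random signs $\xi_i$, put

$$W(n,\delta)=\mathsf E\sup_{\|u\|\le\delta}\Big|\sum_{i=1}^n\xi_iR(x_i,u)\Big| .$$

The vector $\hat u_n=\hat\beta^\lambda_n-\beta^0$ maximizes the *gain*

$$\Gamma_n(u)=\Gamma_n^\lambda(u)=C_\lambda^{-1}\sum_{i\le h_n}\big[r_{[i]}^2(\beta^0)-r_{[i]}^2(\beta^0+u)\big].$$

Throughout, $t=\sqrt n\,u$, $\hat t_n=\sqrt n\,\hat u_n$, and

$$Z_n=n^{-1/2}\sum_{i=1}^n\zeta_id_i,\qquad X_n(t)=\sum_{i=1}^n\zeta_iR(x_i,t/\sqrt n).$$

The letter $K$ denotes constants that may change from line to line.

## 3 Asymptotic normality and √n consistency

### 3.1 Assumptions

**Assumption E.** The pairs $(x_i,\varepsilon_i)$ are i.i.d., and $x_i$ is independent of $\varepsilon_i$. The errors have a finite variance and a continuous even density $f$ that is strictly decreasing on $[0,\infty)$.

Strict monotonicity gives $C_\lambda>0$.

**Assumptions A.**

**A1** The set $B$ is compact and $\beta^0$ is an interior point. The function $h$ is measurable in $x$ and continuous in β, and $P(\Delta_i(u)\ne0)>0$ for $u\neq0$.

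**A2** The function $h(x,\cdot)$ is differentiable at $\beta^0$, and $Q$ is nonsingular. For all $u$ in a fixed neighborhood of zero, $|\Delta_i(u)|\le L(x_i)\|u\|$, where $\mathsf EL^2<\infty$.

**A3** $\mathsf E\bar R_\delta=O(\delta^2)$ as $\delta\to0$.

***Remark* 1** *Put $L_\delta(x)=\sup_{0<\|u\|\le\delta}|R(x,u)|/\|u\|$. Under A2, we have $\|d\|\le L$, $\bar R_\delta\le\delta L_\delta$ and, by dominated convergence, $\mathsf EL_\delta^2\to0$.*

***Remark* 2** *Suppose that $h(x,\cdot)$ is twice differentiable near $\beta^0$ and that its Hessian has an integrable envelope there. This is so under Čížek's Assumptions H, with the uniformity in his H3 read as a supremum over β. Then A3 holds and $W(n,n^{-1/2})\to0$. Indeed, the quadratic Taylor term is negligible by the law of large numbers, and the rest by dominated convergence. Assumptions A require no derivative at any point other than $\beta^0$.*

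### 3.2 Auxiliary lemmas

**Lemma 1** *Under E and A1, $\hat u_n\to0$ in probability.*

We can therefore fix a sequence $\delta_n\to0$, $\delta_n\ge n^{-1/4}$, such that $P(\|\hat u_n\|\le\delta_n)\to1$.

**Lemma 2** *Assume A1 and A2, and let δ be small. Let $\mathcal G$ be a nonempty subset of $\{\pm R(\cdot,u):\|u\|\le\delta\}$, and put $w_m=\mathsf E\sup_{g\in\mathcal G}\sum_{i\le m}\xi_ig(x_i)$. Let $\zeta_i$ be any i.i.d. symmetric square-integrable variables independent of the $x_i$, with $\mu=\mathsf E|\zeta_1|$.*

*(a) For every bounded nonrandom function $c$,*
$$\operatorname{var}\sup_g\Big\{c(g)+\sum_{i\le n}\zeta_ig(x_i)\Big\}\le n\,\mathsf E\zeta_1^2\,\mathsf E\bar R_\delta^2.$$

*(b) For all $m,n\ge1$ and $T\ge0$, we have $w_n\le(n/m+1)w_m$ and*
$$\mu w_n\le\mathsf E\sup_g\sum_{i\le n}\zeta_ig(x_i)\le\Big(\frac{\mu n}m+T\Big)w_m+n\,\mathsf E\bar R_\delta\,\mathsf E(|\zeta_1|-T)_+ .$$

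**Lemma 3** *Assume A2, and let $b>1$ and $\delta_n\to0$. Consider the scales $\delta=b^kn^{-1/2}\le b\delta_n$, $k=0,1,\dots$. If $\operatorname{var}Y_{n,\delta}\le Kn\,\mathsf E\bar R^2_{b\delta}$, then $Y_{n,\delta}=\mathsf EY_{n,\delta}+o_p(n\delta^2)$ uniformly over these scales.*

**Lemma 4** *Assume E, A1, A2 and $\mathsf E\bar R_\delta=o(\delta^{3/2})$. For any $\delta_n\to0$, uniformly in $\|u\|\le\delta_n$,*
$$\Gamma_n(u)=2Z_n^Tt-t^TQt+2X_n(t)+o_p(1+\|t\|^2). \tag{2}$$

*Proofs:* See Appendix A. □

### 3.3 Asymptotic normality

**Theorem 1** *Let E and A1–A3 hold, and let $\lambda\in(\frac12,1]$. The following statements are equivalent:*

*(i) $\sqrt n(\hat\beta_n^\lambda-\beta^0)$ converges in distribution to $N(0,\mathsf E\zeta_1^2\cdot Q^{-1})$;*

*(ii) $\sqrt n(\hat\beta_n^\lambda-\beta^0)=Q^{-1}Z_n+o_p(1)$;*

*(iii) $W(n,n^{-1/2})\to0$.*

*Statement (iii) involves neither λ nor $f$. Hence, if (i) holds for one trimming fraction and one error density satisfying E, it holds for all of them.*

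*Proof:* For small δ and $m=[\delta^{-2}]$, Lemma 2(b) gives
$$W(n,\delta)\le(2n\delta^2+1)\,W(m,m^{-1/2}).$$
So (iii) implies $W(n,Mn^{-1/2})\to0$ for every $M$, and it is invariant under linear reparametrization. We may therefore assume $Q=\mathcal I_p$. The central limit theorem shows that (ii) implies (i).

*Proof that (iii) implies (ii).* Let $n^{-1/2}\le\delta\le2\delta_n$ and $m=[\delta^{-2}]$. By Lemma 2(b) and A3,
$$\mathsf E\sup_{\|u\|\le\delta}\Big|\sum_i\zeta_iR(x_i,u)\Big|\le n\delta^2\Big[(2\mu_\lambda+T)\,W(m,m^{-1/2})+K\,\mathsf E(|\zeta_1|-T)_+\Big].$$
As $T$ is arbitrary, this is $o(n\delta^2)$ uniformly in δ. Lemmas 2(a) and 3 now give $X_n(t)=o_p(1+\|t\|^2)$ uniformly in $\|u\|\le\delta_n$. Comparing (2) at $\hat t_n$ and at $Z_n$, we get $\|\hat t_n-Z_n\|^2\le o_p(1+\|\hat t_n\|^2)$, which implies (ii).

*Proof that (i) implies (iii).* It suffices to show that every subsequence has a further subsequence along which (iii) holds.

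1. For rational $M>0$, put
$$\Lambda_{n,M}(z)=\max_{\|t\|\le M}\big\{z^Tt-\tfrac12\|t\|^2+X_n(t)\big\}.$$
This random function is convex and $M$-Lipschitz. By A3, $0\le\mathsf E\Lambda_{n,M}(0)\le KM^2$ for large $n$, with $K$ independent of $M$. By Lemma 2(a) and Remark 1, $\operatorname{var}\Lambda_{n,M}(z)\to0$.

   Apply the Arzelà–Ascoli theorem to the expectations and pass to a diagonal subsequence. Then every $\Lambda_{n,M}$ converges in probability, locally uniformly, to a *nonrandom* convex function $\Lambda_M$. We can also arrange that $(Z_n,\hat t_n)$ converges in distribution to some $(Z,\tau)$. By (i), both $Z$ and τ have the law $N(0,\mathsf E\zeta_1^2\,\mathcal I_p)$.

2. Fix $z$ and rational $M,M'$. Since $\hat u_n$ maximizes the gain, (2) shows that on the event $\|\hat t_n\|\le M$,
$$\Lambda_{n,M}(z)\ge(z-Z_n)^T\hat t_n+\tfrac12\Gamma_n(\hat u_n)-o_p(1)\ge(z-Z_n)^T\hat t_n+\Lambda_{n,M'}(Z_n)-o_p(1).$$
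Let $\Lambda=\sup_{M'}\Lambda_{M'}$. By the portmanteau theorem and continuity in $z$, almost surely on $\{\|\tau\|<M\}$,
$$\Lambda_M(z)\ge\Lambda(Z)+(z-Z)^T\tau\qquad\text{for all }z. \tag{3}$$
Taking $z=Z$ shows that the convex function Λ is finite almost everywhere, and hence everywhere. As $\Lambda\ge\Lambda_M$, inequality (3) also shows that τ is almost surely a subgradient of Λ at $Z$.

3. The variable $\Lambda(Z)$ is integrable, because it lies between an affine function of $Z$ and $\Lambda(0)+Z^T\tau$. The subgradient inequality at the point $z=\tau$ reads
$$\Lambda(\tau)-\Lambda(Z)\ge\|\tau\|^2-Z^T\tau .$$
Since τ and $Z$ have the same law, the left side has mean zero and the right side has mean $\frac12\mathsf E\|\tau-Z\|^2$. Thus $\tau=Z$ almost surely. It follows that $\nabla\Lambda(z)=z$ almost everywhere, so $\Lambda(z)=\frac12\|z\|^2+c$.

   By (3) with $z=Z$, the functions Λ and $\Lambda_M$ agree almost everywhere on $\{\|z\|<M\}$, and therefore at zero. Hence $0\le c\le KM^2$ for every rational $M>0$, and $c=0$.

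4. Put $z=t$ in the definition of $\Lambda_{n,1}$. Uniformly in $\|t\|\le1$,
$$X_n(t)\le\Lambda_{n,1}(t)-\tfrac12\|t\|^2\le\Lambda(t)-\tfrac12\|t\|^2+o_p(1)=o_p(1).$$
As $X_n(0)=0$, the variable $\sup_{\|t\|\le1}X_n(t)$ tends to zero in probability. Its variance tends to zero, so its mean does too. Finally, symmetry and Lemma 2(b) give
$$\mu_\lambda W(n,n^{-1/2})\le2\,\mathsf E\sup_{\|t\|\le1}X_n(t)\to0 .\qquad\square$$

The criterion can be evaluated in explicit models. The next one shows that derivatives may grow almost exponentially in $n$, rather than like $n^{1/4}$, before the normal limit is lost.

**Corollary 1** *Let $x_i$ be uniform on $(0,2\pi)$, $B=[-\frac12,\frac12]$, $\beta^0=0$, $\alpha>0$ and*
$$h(x,\beta)=\beta+\beta^2\sin\big(x\exp(|\beta|^{-\alpha})\big),\qquad h(x,0)=0 .$$
*Under E, for every $\lambda\in(\frac12,1]$, statement (i) holds if and only if $\alpha<2$.*

*Proof:* See Appendix A. □

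### 3.4 √n consistency

The normal limit passes freely between the estimators. The weaker property of √n consistency does not.

**Theorem 2** *Let E hold and let $\lambda,\lambda'\in(\frac12,1]$.*

*(a) Let $\mu_{\lambda'}<\mu_\lambda$. In every model satisfying A1–A3, if $\hat\beta_n^\lambda$ is √n-consistent, then so is $\hat\beta_n^{\lambda'}$.*

*(b) Let $\mu_{\lambda'}>\mu_\lambda$, and let $c_n\to0$ be any positive sequence. There is a bounded $C^\infty$ regression function with $p=1$ and standard exponential $x_i$, satisfying A1–A3, for which $\hat\beta_n^\lambda$ is √n-consistent and $P(|\hat\beta_n^{\lambda'}-\beta^0|>c_n)\to1$.*

***Remark* 3** *For the standard normal density φ,*
$$\mu_\lambda=\int_0^qr\phi(r)\,dr\Big/\int_0^qr^2\phi(r)\,dr .$$
*The reciprocal is the mean of a density proportional to $r\phi(r)$ on $[0,q]$, so $\mu_\lambda$ is strictly decreasing in λ. With Gaussian errors and A1–A3, √n consistency of NLTS thus implies that of NLS, and the converse is false. The direction can be reversed by contaminating φ with a normal component of weight less than $1-\lambda$. As the variance of that component grows, $\mu_\lambda$ stays bounded and $\mu_1\to\infty$.*

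#### 3.4.1 Proof of part (a)

Again let $Q=\mathcal I_p$. Choose $b>1$ and θ with $b^3\mu_{\lambda'}/\mu_\lambda<\theta<1$. Let $w_m(\delta)$ be the quantity of Lemma 2 for the class $\{R(\cdot,u):\delta\le\|u\|\le b\delta\}$.

The assumed √n consistency, (2) and A3 give $\max\Gamma_n^\lambda=O_p(1)$. Choose $K_0$ such that $\max\Gamma^\lambda_n\le K_0$ and $\|Z_n\|\le K_0$ hold together with probability at least $\frac12$ for large $n$. Then choose $M$ so that
$$b^2M^2+2K_0bM+K_0+1<b^3M^2 .$$

Let $\delta\to0$ and $m=[M^2/\delta^2]$. Let $S$ be the supremum of $\sum_{i\le m}\zeta_i^\lambda R(x_i,u)$ over $\delta\le\|u\|\le b\delta$. By Lemma 2(a), $S=\mathsf ES+o_p(1)$. Hence (2), for the sample size $m$, yields
$$\max\Gamma_m^\lambda\ge2\,\mathsf ES-b^2M^2-2bM\|Z_m\|-o_p(1).$$
As $\mathsf ES$ is nonrandom and $m\delta^2\to M^2$, we conclude that for all small δ,
$$2\mu_\lambda w_m(\delta)\le2\,\mathsf ES\le b^3m\delta^2 .$$

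Insert this bound into Lemma 2(b) for the multipliers $\zeta_i^{\lambda'}$, with $T$ large and fixed. For all $n$ and all small δ,
$$2\,\mathsf E\sup_{\delta\le\|u\|\le b\delta}\sum_{i\le n}\zeta_i^{\lambda'}R(x_i,u)\le\theta n\delta^2+K .$$
By Lemmas 2(a), 3 and 4, uniformly in $1\le\|t\|\le\sqrt n\delta_n$,
$$\Gamma_n^{\lambda'}(u)\le O_p(\|t\|)-(1-\theta-o_p(1))\|t\|^2 .$$
The gain at the estimator is nonnegative, so $\sqrt n(\hat\beta_n^{\lambda'}-\beta^0)=O_p(1)$. □

#### 3.4.2 Construction of the examples

Let $x_i$ be standard exponential, $B=[-1,1]$, $\beta^0=0$ and $h(x,\beta)=\beta+R(x,\beta)$. Given $c_n$, choose integers $j_n\to\infty$ with $j_n\le n^{1/4}$ and $j_n^2c_n\to0$. Then choose integers $N_j\ge j^3$ such that $N_{j_n}\ge n$. Put $t_j=\sqrt n/j$.

The set $U_j=(\frac12\log j,\infty)$ has probability $j^{-1/2}$. Choose in it finitely many disjoint open intervals, called *cells*, each of probability at most $N_j^{-7}$. For the $k$th cell take a smooth function $0\le\chi_{j,k}\le1$ with compact support in that cell. Do this so that the part of $U_j$ where no $\chi_{j,k}$ equals one has probability at most $N_j^{-7}$.

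Call a sample *$j$-separated* if each $x_i\in U_j$ is alone in a cell and the corresponding function equals one at $x_i$. For $n\le N_j$, this has probability at least $1-2N_j^{-5}$.

Define the finite families
$$\mathcal G_j(a,m)=\Big\{a\sum_{k\in\mathcal K}\chi_{j,k}:|\mathcal K|\le m\Big\}.$$
To *place* a finite family $\mathcal G$ in an open interval means to set $R(x,\beta)=\sum_{g\in\mathcal G}\omega_g(\beta)g(x)$ there. The $\omega_g$ are smooth, take values in $[0,1]$, attain the value one, and have disjoint compact supports in the interval. For $j\ge j_0$, I use two kinds of blocks:

- *Type I:* the family $\mathcal G_j(a_j,\infty)$ with $a_j=\kappa_jj^{-3/2}$, placed in $\big(\frac1j,\frac1{j-1/2}\big)$.
- *Type II:* the families $\pm\mathcal G_j(a_j',[1/a_j'])$ with $a_j'=\ell_jj^{-3/2}$, placed in $\pm\big(\frac1{j-1/2},\frac1{j-1}\big)$.

Elsewhere $R=0$. The positive constants $\kappa_j=O(1)$ and $\ell_j=O(j^{1/100})$ are specified later, and $j_0\ge3$ is so large that $a_j,a_j'\le1/j$.

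On a block with index $j$ we have $t_j\le|t|\le t_j\,j/(j-1)$. The remainder has the sign of β, so $|\beta|\le|h(x,\beta)|\le2|\beta|$. For $x$ in a bounded set, only finitely many blocks are nonzero. Hence $h$ is $C^\infty$, and A1 and A2 hold with $d=Q=1$.

**Lemma 5** *Assume E. Let $\bar a_j=O(j^{-1.49})$, and let $v_{n,j}$ be measurable functions with $|v_{n,j}(e)|\le K|e|$. With probability tending to one, simultaneously for all $j\ge j_0$, the sum $\bar a_j\sum_{i:x_i\in U_j}v_{n,j}(\varepsilon_i)$ is within $n^{-1/20}(1+t_j^2)$ of its expectation.*

*Proof:* See Appendix A. □

On the $j$th block of type I,
$$X_n(t)\le Y_{n,j}:=a_j\sum_{i:x_i\in U_j}(\zeta_i^\lambda)_+,\qquad 2\,\mathsf EY_{n,j}=\kappa_j\mu_\lambda t_j^2 . \tag{4}$$
For a $j$-separated sample, the inequality becomes an equality at some point of the block.

#### 3.4.3 Proof of part (b)

Use only blocks of type I, with a constant $\kappa_j=\kappa\in(1/\mu_{\lambda'},1/\mu_\lambda)$. The sets $U_j$ and the numbers $a_j$ decrease. So, with $J=\lceil1/\delta\rceil$, we have $\mathsf E\bar R_\delta\le a_JJ^{-1/2}\le\kappa\delta^2$, and A3 holds.

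For the fraction λ, (4) and Lemma 5 give $2X_n(t)\le\kappa\mu_\lambda t^2+o_p(1+t^2)$. As $\kappa\mu_\lambda<1$, Lemma 1 and (2) imply √n consistency.

For the fraction $\lambda'$, consider the block $j_n$. The sample is $j_n$-separated with probability tending to one, and $t_{j_n}\to\infty$. By (2), (4) and Lemma 5,
$$\max\Gamma_n^{\lambda'}\ge(\kappa_{j_n}\mu_{\lambda'}-1-o_p(1))\,n/j_n^2 . \tag{5}$$
On the other hand, if $|\beta|\le c_n$, then $(\varepsilon_i-\Delta_i)^2\ge\varepsilon_i^2-4c_n|\varepsilon_i|$. Therefore
$$\sup_{|\beta|\le c_n}\Gamma_n^{\lambda'}(\beta)=O_p(nc_n)=o_p(n/j_n^2). \tag{6}$$
Since $\kappa\mu_{\lambda'}>1$, the maximizer lies outside $[-c_n,c_n]$ with probability tending to one. □

### 3.5 Sharpness of the quadratic bound

By Theorem 1, neither estimator in the last example has its usual normal limit. I now show that the slightest relaxation of A3 lets NLS be efficient while NLTS still fails.

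**Theorem 3** *Let the errors be standard normal. Let $\ell(\delta)\to\infty$ as $\delta\to0$, and let $c_n\to0$ be a positive sequence. There is a bounded $C^\infty$ regression function with $p=1$, $\beta^0=0$, $d=1$ and standard exponential $x_i$ that satisfies A1, A2 and $\mathsf E\bar R_\delta\le\delta^2\ell(\delta)$ for small δ, and for which*
$$\sqrt n\,\hat\beta_n^1=n^{-1/2}\sum_{i=1}^n\varepsilon_i+o_p(1),\qquad P(|\hat\beta_n^\lambda|>c_n)\to1\quad\text{for every }\lambda\in(\tfrac12,1).$$

The idea is that blocks of type II add nearly the same large constant to the NLS gain on a fine grid of values of $t$. This does not move the maximizer, but it hides the blocks of type I from NLS.

*Proof:* Take a positive nondecreasing sequence $\ell_j^*\to\infty$ with $\ell^*_{\lceil1/\delta\rceil}\le\ell(\delta)$ for small δ. Define
$$\ell_1=\ell_1^*,\qquad \ell_{j+1}=\min\{\ell^*_{j+1},\ \ell_j(1+1/j)^{1/100}\}.$$
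Then $\ell_j$ is nondecreasing and tends to infinity, while $\ell_jj^{-1/100}$ is nonincreasing. Take $j_0$ so large that also $\ell_{j_0}\ge e$, and put
$$z_j=\sqrt{2\log\ell_j},\qquad\gamma_j=z_j^{-1/2},\qquad\kappa_j=(1-\gamma_j)/\mu_1 .$$

Use blocks of both types. We have $a_j\le a_j'$, and $a_j'$ decreases. So for small δ and $j=\lceil1/\delta\rceil$,
$$\mathsf E\bar R_\delta\le\ell_j/j^2\le\delta^2\ell(\delta).$$
The middle term is also $o(\delta^{3/2})$, so Lemma 4 applies.

For $\lambda<1$, Remark 3 gives $\kappa_j\mu_\lambda\to\mu_\lambda/\mu_1>1$. The claim about $\hat\beta_n^\lambda$ therefore follows from (5) and (6).

It remains to study NLS. Put $J=\lceil\sqrt n\rceil$ and $z=z_J$. Since $|h(x,\beta)|\ge|\beta|$, we have exactly
$$\Gamma_n(\beta)\le2Z_nt-t^2+2X_n(t). \tag{7}$$

1. *Blocks of type I.* By (4) and Lemma 5, with probability tending to one,
$$2X_n(t)\le(1-\gamma_j)t_j^2+2n^{-1/20}(1+t_j^2)$$
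on all these blocks. For $j\le J$ and large $n$, we have $\gamma_j\ge\gamma_J\ge4n^{-1/20}$, and (7) is at most $2Z_n^2/\gamma_J+1$. For $j>J$, we have $t_j\le1$, and (7) is at most $Z_n^2+2$. The largest gain on these blocks is thus $O_p(z^{1/2})=o_p(z)$.

2. *Blocks of type II, upper bound.* By Lemma 1, only the indices $j\ge1/\delta_n$ matter. Put $z'=z_{\min(j,J)}\le z$. Let $P_j$ be the number of ordered pairs of distinct observations that share a cell of $U_j$. No cell contains more than $1+\sqrt{P_j}$ observations, so every $g\in\mathcal G_j(a'_j,[1/a_j'])$ satisfies $\sum_ig(x_i)\le1+\sqrt{P_j}$. On the block with sign ±, therefore,
$$X_n(t)\le z'(1+\sqrt{P_j})+a_j'\sum_{i:x_i\in U_j}(\pm\varepsilon_i-z')_+ . \tag{8}$$
Since $\mathsf E\sqrt{P_j}\le nj^{-10}$,
$$\mathsf E\sup_{j\ge1/\delta_n}\frac{z_j\sqrt{P_j}}{t_j^2}\le\sum_{j\ge1/\delta_n}z_jj^{-8}\to0 .$$
Next, $\mathsf E(\varepsilon_1-z')_+\le\phi(z')/z'^2$, so the last term in (8) has mean at most
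$$\frac{t_j^2\,\ell_j}{\ell_{\min(j,J)}\,z'^2}.$$
This equals $t_j^2/z_j^2$ for $j\le J$, and it is at most $1/z^2$ for $j>J$. With Lemma 5 we obtain
$$X_n(t)\le z+o_p(1+t^2) \tag{9}$$
uniformly over all $|\beta|\le\delta_n$ outside the blocks of type I.

3. *Blocks of type II, lower bound.* Fix $\tau\ne0$ and $\eta>0$. Take the block with $j=\lceil\sqrt n/|\tau|\rceil$ and with the sign ± of τ. On this block $t\to\tau$, and the sample is $j$-separated with probability tending to one. The number of indices with $x_i\in U_j$ and $\pm\varepsilon_i>z-\eta$ is binomial with mean
$$t_j^2\,\ell_j\,P(\varepsilon_1>z-\eta)/a_j' .$$
The ratio $\ell_j/\ell_J$ is bounded away from zero, and $\ell_JP(\varepsilon_1>z-\eta)\to\infty$ because $\ell_J=e^{z^2/2}$. So, with probability tending to one, there are at least $[1/a_j']$ such indices. Selecting $[1/a_j']$ of their cells gives a point of the block at which
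$$X_n(t)\ge(1-a_j')(z-\eta)=z-\eta-o(1).$$
As η is arbitrary, (2) yields $\max\Gamma_n\ge2z+2Z_n\tau-\tau^2-o_p(1)$. Using fine finite grids of values τ and the tightness of $Z_n$, we get
$$\max\Gamma_n\ge2z+Z_n^2-o_p(1). \tag{10}$$

By (10) and step 1, the maximizer avoids the blocks of type I with probability tending to one. Combining (7), (9) and (10) then gives $(\hat t_n-Z_n)^2\le o_p(1+\hat t_n^2)$. Hence $\hat t_n=Z_n+o_p(1)$. □

***Remark* 4** *This model satisfies Čížek's smoothness and moment conditions H1, H2 and H4. What it lacks is the control of derivatives, uniformly in β, that his H3 and NN impose. Such control is not needed under A3 and condition (iii), but it cannot simply be dropped, even when NLS is known to be efficient.*

## 4 Conclusion

Under E and A1–A3, the smoothness assumptions for NLTS can be weakened to condition (iii) and no further, and the usual normal limits of NLS and NLTS are equivalent. The equivalence does not extend to √n consistency, nor to any remainder bound of larger order. These statements concern a fixed true parameter, and the counterexamples oscillate rapidly near it, so they do not describe the usual analytic models. Theorem 2 leaves open the case of distinct fractions with $\mu_\lambda=\mu_{\lambda'}$, which does not arise for Gaussian errors.

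## A Proofs of lemmas and other auxiliary results

**Proof of Lemma 1.** Put $\rho_s(r)=\min(r^2,s^2)$ and
$$H_n(s,u)=\sum_i\big[\rho_s(\varepsilon_i)-\rho_s(\varepsilon_i-\Delta_i(u))\big].$$
For $\lambda<1$,
$$\sum_{i\le h_n}r^2_{[i]}=\max_{s\ge0}\Big\{\sum_i\rho_s(r_i)-(n-h_n)s^2\Big\}.$$
At $\beta^0+u$, the maximum is attained at the $h_n$th smallest absolute residual, which I denote by $s_n(u)$. Consequently,
$$H_n(s_n(u),u)\le C_\lambda\Gamma_n(u)\le H_n(s_n(0),u). \tag{11}$$
As $s_n(0)\to q$ in probability, $C_\lambda\Gamma_n(u)\le H_n(q,u)+o_p(n)$ uniformly in $u$. For $\lambda=1$ this is trivially true.

Now $\rho_q(r)=\int_0^q2vI(|r|>v)\,dv$, and E gives $P(|\varepsilon_1-a|>v)>P(|\varepsilon_1|>v)$ for $a\ne0$ and $v>0$. By A1, the summands of $H_n(q,u)$ therefore have a negative, possibly infinite, mean for $u\ne0$. They are continuous in $u$ and bounded above by $\varepsilon_i^2$. By monotone convergence, every $u\neq0$ has a neighborhood over which their supremum still has a negative mean. Compactness and the law of large numbers give
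$$\limsup_n\ \sup_{\|u\|\ge\eta}H_n(q,u)/n<0$$
almost surely for every $\eta>0$. Since $\Gamma_n(\hat u_n)\ge0$, the lemma follows. □

**Proof of Lemma 2.** (a) The Efron–Stein inequality states that $\operatorname{var}S\le\sum_i\mathsf E(S-S_{(i)})^2$ if $S$ is a function of independent observations and $S_{(i)}$ does not depend on the $i$th one (Boucheron et al. 2013, Theorem 3.1). Deleting the $i$th summand changes our supremum by at most $|\zeta_i|\bar R_\delta(x_i)$.

(b) The sequence $w_m$ is subadditive, and it is nonnegative and nondecreasing by Jensen's inequality. Hence $w_k\le(k/m+1)w_m$ for all $k\ge0$. Write $\zeta_i=\xi_i|\zeta_i|$, with signs independent of the absolute values. The lower bound is Jensen's inequality. For the upper bound, use
$$|\zeta_i|=\int_0^TI(|\zeta_i|>v)\,dv+(|\zeta_i|-T)_+ .$$
Conditionally on the absolute values, level $v$ contributes $w_{N(v)}$, where $N(v)=\#\{i:|\zeta_i|>v\}$. It remains to note that $\int_0^T\mathsf EN(v)\,dv\le n\mu$. □

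**Proof of Lemma 3.** We have $n\delta^2=b^{2k}$ and $\operatorname{var}Y_{n,\delta}\le Kb^{2k}\,\mathsf EL^2_{b^2\delta_n}$. By Chebyshev's inequality, the probability that some deviation exceeds $\eta n\delta^2$ is at most $K\eta^{-2}\,\mathsf EL^2_{b^2\delta_n}\sum_kb^{-2k}\to0$. □

**Proof of Lemma 4.** We may assume $\delta_n\ge n^{-1/2}$. For $\lambda=1$, we have $\Gamma_n=2\sum_i\varepsilon_i\Delta_i-\sum_i\Delta_i^2$. Moreover,
$$\sum_iR(x_i,u)^2\le\|u\|^2\sum_iL_{\delta_n}(x_i)^2=o_p(n\|u\|^2).$$
So (2) follows from the law of large numbers and the Cauchy–Schwarz inequality.

Let $\lambda<1$, and consider the scales $\delta=2^kn^{-1/2}\le2\delta_n$. Write $L_i=L(x_i)$.

1. *The threshold.* For $\|u\|\le\delta$, at most $4\delta\sum_iL_i^2=O_p(n\delta)$ of the numbers $|\Delta_i(u)|$ exceed $\sqrt\delta/2$. The number of $|\varepsilon_i|$ below $q+\sqrt\delta/2$ is at least $h_n+cn\sqrt\delta-O_p(\sqrt n)$, where $c>0$. The number below $q-\sqrt\delta/2$ is at most $h_n-cn\sqrt\delta+O_p(\sqrt n)$. These bounds are uniform in δ, and $n\sqrt\delta$ dominates $n\delta+\sqrt n$ uniformly. Hence, with probability tending to one, $|s_n(u)-q|\le\sqrt\delta$ at all scales and for all $\|u\|\le\delta$.

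   By (11), it suffices to expand $H_n(s,u)$ with error $o_p(n\delta^2)$, uniformly over the scales, $\|u\|\le\delta$ and $|s-q|\le\sqrt\delta$.

2. *The linear part.* We have
$$\rho_s(\varepsilon_i)-\rho_s(\varepsilon_i-d_i^Tu)=2\int_0^1\psi_s(\varepsilon_i-\theta d_i^Tu)\,d_i^Tu\,d\theta .$$
Each coordinate of $\psi_s(\varepsilon-d^Tv)d$ is an element of a finite-dimensional vector space times the indicator of a slab in $(\varepsilon,d)$. For $s\le q+1$, these functions form a VC-subgraph class with the square-integrable envelope $(q+1)\|d\|$. Such a class is Donsker (van der Vaart and Wellner 1996, Theorems 2.5.2 and 2.6.7). The functions are also $L^2$-continuous at $(s,v)=(q,0)$. By asymptotic equicontinuity,
$$\sum_i\big[\rho_s(\varepsilon_i)-\rho_s(\varepsilon_i-d_i^Tu)\big]=2\sum_i\psi_q(\varepsilon_i)d_i^Tu-n\,\mathsf ED_s(d_1^Tu)+o_p(\sqrt n\|u\|),$$
where $D_s(a)=\mathsf E[\rho_s(\varepsilon_1-a)-\rho_s(\varepsilon_1)]$. Here $D_s(0)=D_s'(0)=0$, and
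$$D_s''(a)=2\big[P(|\varepsilon_1-a|\le s)-sf(a+s)-sf(a-s)\big].$$
This function is bounded and continuous, and it equals $2C_\lambda$ at $(s,a)=(q,0)$. Dominated convergence gives $\mathsf ED_s(d_1^Tu)=C_\lambda u^TQu+o(\|u\|^2)$.

3. *The remainder.* With $R_i=R(x_i,u)$,
$$\rho_s(\varepsilon_i-d_i^Tu)-\rho_s(\varepsilon_i-\Delta_i(u))=2R_i\int_0^1\psi_s(\varepsilon_i-d_i^Tu-\theta R_i)\,d\theta ,$$
and $|d_i^Tu+\theta R_i|\le L_i\delta$. Distinguish whether the indicators in $\psi_s$ and $\psi_q$ agree. The integrand then differs from $\psi_q(\varepsilon_i)$ by at most
$$L_i\delta+(q+1)I_i,\qquad I_i=I\big(\big||\varepsilon_i|-q\big|\le\sqrt\delta+L_i\delta\big).$$
For the first term,
$$\sum_i\bar R_\delta(x_i)L_i\delta\le\delta^2\sum_iL_{2\delta_n}(x_i)L_i=o_p(n\delta^2).$$
The sum $\sum_i\bar R_\delta(x_i)I_i$ has variance at most $n\,\mathsf E\bar R_\delta^2$ and mean at most
$$4f(0)\,n\,\mathsf E\big[\bar R_\delta(\sqrt\delta+L\delta)\big]=o(n\delta^2).$$
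By Lemma 3, it is uniformly $o_p(n\delta^2)$. The remainder thus contributes $2\sum_i\psi_q(\varepsilon_i)R_i+o_p(n\delta^2)$.

Adding steps 2 and 3 and dividing by $C_\lambda$ proves (2). □

**Proof of Lemma 5.** The $j$th sum has variance at most $Knj^{-3.48}$. By Chebyshev's inequality, the probability of failure is at most
$$Kn^{1.1}\sum_j\frac{j^{-3.48}}{(1+n/j^2)^2}\le Kn^{-0.9}\sum_{j\le\sqrt n}j^{0.52}+Kn^{1.1}\sum_{j>\sqrt n}j^{-3.48}=O(n^{-0.14}).\qquad\square$$

**Proof of Corollary 1.** Assumptions A1–A3 hold because $|R(x,u)|\le u^2$.

Let $\alpha<2$ and $\eta>0$. The range $|u|\le\eta n^{-1/2}$ contributes at most $\eta^2$ to $W(n,n^{-1/2})$. On the remaining range, the functions $nR(\cdot,u)$ are bounded by one and Lipschitz in $u$ with constant $\exp(O(n^{\alpha/2}))$. They therefore have a uniform $1/n$-net of cardinality $N=e^{o(n)}$. By Hoeffding's maximal inequality, they contribute at most $\sqrt{2\log(2N)/n}+1/n\to0$. So (iii) holds.

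Let $\alpha\ge2$. As $u$ runs through $[\frac12n^{-1/2},n^{-1/2}]$, the frequency passes through at least $e^n$ integers $k$. The corresponding functions $nR(\cdot,u)$ have the form $b_k\sin kx$ with $b_k\in[\frac14,1]$, and their squared $L^2$ distances are at least $1/16$. By Hoeffding's inequality, a given squared empirical distance falls below $1/32$ with probability at most $e^{-cn}$, where $0<c<1$ is an absolute constant. Hence $N=[e^{cn/4}]$ of the functions are pairwise separated in this sense with probability tending to one.

Sudakov's inequality states that $N$ jointly Gaussian centered variables at pairwise $L^2$ distances at least $a$ have an expected maximum of at least $c'a\sqrt{\log N}$, for an absolute $c'>0$ (Boucheron et al. 2013, Theorem 13.4). Applied conditionally on the design, with standard normal multipliers $\zeta_i$, it gives
$$\liminf_n\ \mathsf E\sup_{|u|\le n^{-1/2}}\sum_i\zeta_iR(x_i,u)>0 .$$
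By Lemma 2(b) with $m=n$ and $T$ large, (iii) fails. □
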